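# Sharp Thresholds for Detecting Latent Underdispersion in Count Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts that are less variable than Poisson given latent structure can look overdispersed marginally, and it has been suggested that only a well-chosen model can expose them. We determine how much low-rank structure is needed to hide underdispersion in a single large $n\times p$ count matrix with $n\ge p$. Suppose the entries are conditionally independent with uniformly exponential tails, none is overdispersed, and a fraction $f$ have variance below their mean by at least a fixed amount. Each entry may have its own unknown distribution. If the mean matrix has rank at most $\kappa p$ with $\kappa<f$, one test consistently separates the data from every Poisson latent variable model. If $\kappa>f$, the data can be exactly Poisson in distribution. For means that are only approximately of rank $K$, with a tolerance that does not depend on the size of the counts, there is a different sharp threshold at $K(n+p-K)$ underdispersed entries. The tests attaining these thresholds use exhaustive search. A polynomial-time version comes within a constant factor when the nonzero variance deficits are of comparable size.

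## 1 Introduction

Fisher, Thornton and Mackenzie (1922) assessed the Poisson law for bacterial counts by comparing the variance of parallel plates with their mean. Their method needs replicates. In a modern count matrix each entry is observed once and has its own mean, and variation among the means can outweigh any shortage of variation around them.

Lederman and Schein (2025) make this difficulty the premise of their work on discrete order statistics. They show that conditionally underdispersed likelihoods can sharpen predictions, but only once the model contains enough latent structure. They suggest that there may be no direct diagnostic, so that one must fit models until one succeeds. That procedure leaves a basic question open. When an underdispersed model wins, might a richer Poisson model have explained the data equally well?

This paper answers the question for low-rank structure. Our null hypothesis contains *every* Poisson latent variable model, with no restriction on the rank, size or dependence of the rates. Under the alternative, the entries are conditionally independent with uniformly exponential tails. None is overdispersed, and an unknown subset is underdispersed by at least a fixed amount. This allows the heterogeneity found by Lederman and Schein, where some observations are Poisson and others are much more regular. We assume no parametric family and no common relation between mean and variance.

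Our main result is that, in large matrices, the rank needed to hide the underdispersion is the number of rows and columns needed to cover it, up to a small fraction of entries. In particular, if a fraction $f$ of the entries is underdispersed, the worst-case threshold is rank $fp$. The threshold does not depend on the strength of the underdispersion. It is also not a parameter count. In a square matrix of half rank, the mean has as many free parameters as 75% of the entries, yet underdispersion in any 51% of the entries can be detected.

Parameter counting does give the right answer when the mean is only approximately of low rank and the counts may be large. We prove this second threshold too. Its positive half applies to median Poisson factor models with sufficiently large bounded rates.

Both results come from one test, which never estimates the mean. It splits each count at random into two folds, which are negatively correlated exactly when the count is underdispersed. It then adds a common noise matrix to both folds. If the added variance cancels the negative correlation, a spectral statistic of the folds reports the low rank of the mean. Without underdispersion there is nothing to cancel, and the added noise forces a high rank.

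Sections 3 and 4 state the thresholds, Section 5 develops the tests, and Section 6 treats median Poisson models. Proofs are in the appendices.

## 2 Preliminaries

Let $Y\in\mathbb N_0^{n\times p}$ with $n\ge p$. All limits are as $p\to\infty$, uniformly in $n\ge p$. A *product law* makes the entries independent, and represents the law of the data given all latent variables. Its *mean* and *deficit* matrices are
$$M_{ij}=\mathbb E Y_{ij},\qquad \Delta_{ij}=\mathbb E Y_{ij}-\operatorname{Var}Y_{ij}.$$
An entry is underdispersed when $\Delta_{ij}>0$. For $B\ge1$, it is *$B$-light* if $\mathbb E e^{Y_{ij}/B}\le2$. A product law is $B$-light if all its entries are.

The null class $\mathcal P_0$ consists of all mixtures of product laws in which each entry is either Poisson with an arbitrary rate, or $B$-light with $\Delta_{ij}\le0$. It includes all negative binomial, zero-inflated Poisson and Poisson-lognormal models, since these are Poisson mixtures.

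A class $\mathcal P_1$ is *detectable* if there are possibly randomized tests with
$$\sup_{P\in\mathcal P_0}P(\text{reject})+\sup_{P\in\mathcal P_1}P(\text{accept})\to0 .$$
It is *hidden* if this sum is at least $1-o(1)$ for all tests. Detectability passes to mixtures of laws in $\mathcal P_1$, so it holds under any prior on the latent variables.

For $I\subseteq[n]$ and $J\subseteq[p]$, let $A^{IJ}$ be the matrix $A$ with entries outside $I\times J$ set to zero. A block $I\times J$ is *admissible* if $\Delta_{ij}\ge0$ throughout it. Its *$\varepsilon$-pattern* is
$$S=\{(i,j)\in I\times J:\Delta_{ij}\ge\varepsilon\}.$$
On a first reading, the block can be taken to be the whole matrix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The normalized cut norm is $\|A\|_\square=(np)^{-1}\max_{I,J}|\sum_{I\times J}A_{ij}|$.

## 3 The Threshold for Exactly Low-Rank Means

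Call a row or a column a *line*. Let $\operatorname{cover}_\delta(S)$ be the least number of lines that together contain all but at most $\delta np$ elements of $S$. It never exceeds $p$.

**Theorem 3.1 (Detection below the covering number).** *Fix $B\ge1$ and $\varepsilon,\delta>0$. Consider the $B$-light product laws that have an admissible block $I\times J$ whose $\varepsilon$-pattern $S$ satisfies*
$$\operatorname{rank}M^{IJ}\le\operatorname{cover}_\delta(S)-\delta p .$$
*This class is detectable.*

The test is given $B$, $\varepsilon$ and $\delta$, but not the rank, the block or the pattern. Entries outside the block may be overdispersed, and their means need have no structure. The next result shows that the covering number is the right quantity.

**Proposition 3.2 (Concealment above the covering number).** *For each $\varepsilon>0$ there are $\lambda$ and $B_0(\varepsilon)$ with the following property. For every $S\subseteq[n]\times[p]$, the law of an i.i.d. $\mathrm{Pois}(\lambda)$ matrix is a mixture of $B_0(\varepsilon)$-light product laws that have $\Delta\ge\varepsilon$ on $S$, $\Delta=0$ off $S$, and $\operatorname{rank}M\le\operatorname{cover}_0(S)+1$.*

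A line has at most $n$ entries, so $|S|\ge fnp$ implies $\operatorname{cover}_\delta(S)\ge(f-\delta)p$. Conversely, $\lceil fp\rceil$ columns contain at least $fnp$ entries. This gives the following phase transition.

**Corollary 3.3 (Sharp threshold).** *Fix $\varepsilon>0$, $B\ge B_0(\varepsilon)$ and $f,\kappa\in(0,1]$. Consider the $B$-light product laws with $\Delta\ge0$ everywhere, $\Delta\ge\varepsilon$ on at least $fnp$ entries, and $\operatorname{rank}M\le\kappa p$. This class is detectable if $\kappa<f$ and hidden if $\kappa>f$.*

Scattered underdispersion is much harder to hide than this worst case. Suppose each entry belongs to $S$ independently with probability $f$. Removing at most $(1-\theta)p$ lines leaves a block with at least $\theta^2np$ entries. By a Chernoff bound and a union bound over $2^{n+p}$ blocks, with high probability each such block contains at least $f\theta^2np/2$ elements of $S$. Theorem 3.1 then applies up to rank $(1-2\theta)p$. Thus underdispersion in a random 1% of the entries remains detectable at rank $0.99p$.

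**Remark 3.4 (Overdispersion can cancel underdispersion).** Admissibility cannot simply be dropped. Write $\mathsf d_k$ for the unit mass at $k$. For small $a>0$, the two laws $\mathrm{Pois}(1)\pm a(\mathsf d_0-2\mathsf d_1+\mathsf d_2)$ have mean $1$ and deficits $\mp2a$. Assigning them to entries by fair coin flips gives an exactly Poisson matrix whose conditional mean has rank one.

**Remark 3.5 (Rank matters more than model size).** For $\varepsilon\le1/30$, both laws $\mathrm{Pois}(1)\pm\sqrt\varepsilon(\mathsf d_2-\mathsf d_1)$ have deficit $\varepsilon$. The mutual information between a fair sign and the resulting count is at most their $\chi^2$-divergence from $\mathrm{Pois}(1)$, which is $3e\varepsilon<9\varepsilon$. By the soft covering lemma (Wyner, 1975; Han and Verdú, 1993), some mixture of at most $e^{9\varepsilon np}$ such product laws is within $o(1)$ of an i.i.d. Poisson matrix in total variation. So an unstructured family with very little entropy per entry can hide weak underdispersion in every entry. The family of all means of rank $0.99p$ cannot.

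## 4 The Threshold for Approximately Low-Rank Means

The proof of Theorem 3.1 tolerates some departure from low rank, but the tolerance shrinks as $B$ grows. A stronger requirement is that the test work whenever the unexplained variation in the mean is a small fixed multiple of the deficit, whatever the size of the counts. This moves the threshold to the dimension of the set of rank-$K$ matrices.

**Theorem 4.1 (Detection beyond the parameter count).** *Fix $B\ge1$ and $\varepsilon,\delta>0$. Consider the $B$-light product laws that have an admissible block $I\times J$, with $\varepsilon$-pattern $S$, such that for some $K\le p$,*
$$|S|\ge K(n+p-K)+\delta np,\qquad \min_{\operatorname{rank}A\le K}\|M^{IJ}-A\|_F^2\le\frac{\delta^3}{32}\,\varepsilon np .$$
*This class is detectable.*

**Proposition 4.2 (Concealment at the parameter count).** *Fix $\gamma>0$ and $\kappa\in(0,1)$, and let $K=\lfloor\kappa p\rfloor$. There are $\varepsilon$ and $B$ for which the following class is hidden: the $B$-light product laws with $\Delta\ge0$ everywhere, $\Delta\ge\varepsilon$ on $K(n+p-K)$ entries, and*
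$$\min_{\operatorname{rank}A\le K+1}\|M-A\|_F^2\le\gamma\varepsilon np .$$

The difference between the thresholds is geometric. Near a matrix with $K$ very large singular values, the set of rank-$K$ matrices is almost flat. It then nearly absorbs noise in all $K(n+p-K)$ tangent directions. Under an exact rank constraint, its curvature leaves a trace in the other entries.

## 5 Count Splitting for Detecting Underdispersion

Given $Y_{ij}$, let $\xi_{ij}$ be a sum of $Y_{ij}$ independent fair signs, and put $X=Y+\xi$ and $\tilde X=Y-\xi$. These are twice the two folds of a binomial split (Neufeld et al., 2024). Both have mean $M$, and
$$\operatorname{Cov}(X_{ij},\tilde X_{ij})=-\Delta_{ij}.$$

Consequently $\mathbb E X^\top\tilde X=M^\top M-\operatorname{diag}(\sum_i\Delta_{ij})$. If more than $\operatorname{rank}M$ columns have positive total deficit, this matrix has a negative eigenvalue. But that eigenvalue may be only of order $\varepsilon n$, while $X^\top\tilde X$ fluctuates on a scale of at least $\sqrt{np}$. For weak underdispersion in nearly square matrices, we therefore use the whole spectrum.

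Let $\psi(x)=\sin^2(\sqrt3x)/(3x^2)$. This function is even and entire. It equals $\mathbb Ee^{\mathrm iUx}$ for a symmetric triangular variable $U$ with $|U|\le4$. For real $x$,
$$\max(0,1-x^2)\le\psi(x)\le\frac1{1+x^2},\qquad \psi(\mathrm ix)\ge1+x^2. \tag{1}$$
For a resolution $L>0$, define the *apparent rank* of a pair of real $n\times p$ matrices by
$$T_L(X,\tilde X)=\sum_{k=1}^p\Big[1-\psi\big(L\sqrt{\lambda_k/n}\big)\Big],$$
where $\lambda_1,\dots,\lambda_p\in\mathbb C$ are the eigenvalues of $X^\top\tilde X$. This number is real and may be negative.

For a single matrix $A$ with singular values $s_k$, put $x_k=Ls_k/\sqrt n$. Then (1) gives
$$\underline\rho_L(A):=\sum_k\frac{x_k^2}{1+x_k^2}\ \le\ T_L(A,A)\ \le\ \sum_k\min(1,x_k^2)=:\bar\rho_L(A). \tag{2}$$
By the Eckart–Young theorem, for every matrix $A'$,
$$\bar\rho_L(A)\le\operatorname{rank}A'+L^2\|A-A'\|_F^2/n. \tag{3}$$

The key property of $T_L$ is that it sees the noise only through a coarse summary of the covariance between folds. Call $(X,\tilde X)$ a *$\sigma$-pair* if the vectors $(X_{ij},\tilde X_{ij})$ are independent, $\mathbb EX=\mathbb E\tilde X$, and all centered entries have sub-Gaussian norm at most $\sigma$. Its *cross-covariance* is $\Gamma_{ij}=\operatorname{Cov}(X_{ij},\tilde X_{ij})$.

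**Lemma 5.1 (Only the cross-covariance matters).** *Let $1\le\sigma\le n$. If two $\sigma$-pairs have the same mean and have cross-covariances $\Gamma$ and $\Gamma'$, their expected apparent ranks differ by at most*
$$e^{C\sigma}p\,\big(\|\Gamma-\Gamma'\|_\square+n^{-1/2}\big),$$
*where $C$ depends only on $L$.*

Now add to both folds the same matrix $W$, with independent $\mathcal N(0,w_{ij})$ entries. The cross-covariance becomes $w-\Delta$. If $w=\Delta$, the apparent rank is close to $T_L(M,M)$. If instead $\Delta\le0$, it is close to that of a single Gaussian matrix with variances at least $w$. This motivates the *rank floor*
$$r_L(w)=\inf_G\ \mathbb E\,\underline\rho_L(G).$$
The infimum is over matrices $G$ with independent Gaussian entries, not necessarily centered, such that $\operatorname{Var}G_{ij}\ge w_{ij}$ and $\mathbb E\|G\|_F^2\le5B^2np$.

The deficit has $np$ unknown entries, but it is needed only up to cut norm. We use the weak regularity lemma of Frieze and Kannan (1999). It says that every $w\in[0,B]^{n\times p}$ is within $\eta$ in cut norm of a block-constant matrix with entries in $[0,B]$ and at most $k(\eta,B)$ row classes and column classes. After rounding the block values, this gives for each $\tau$ an $e^{-\tau}$-net $\mathcal W\subset[0,B]^{n\times p}$ of size at most $e^{C(\tau,B)n}$. Write $\tilde w$ for a net point nearest to $w$.

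**Algorithm 5.1.** *Inputs: $Y$, $B$, $L$, $\delta$ and a large integer $\tau$.*

1. *Truncate.* Put $Y^\tau_{ij}=\min(Y_{ij},\tau)$.
2. *Screen.* Accept if the average of $(Y^\tau_{ij})^2$ exceeds $3B^2$, or if the fraction of entries with $Y_{ij}\ge\tau/4$ exceeds $3e^{-\tau/(4B)}$.
3. *Split.* Form $(X,\tilde X)$ from $Y^\tau$.
4. *Add noise.* For every block and every $v\in\mathcal W$, let $Z(I,J,v)=\mathbb E_WT_L(X^{IJ}+W,\tilde X^{IJ}+W)$, where $W$ has variances $v$.
5. *Compare.* Reject if and only if $Z(I,J,\tilde w)<r_L(w)-\delta p/2$ for some block and some $w\in[0,B]^{n\times p}$.

**Theorem 5.2 (General detection criterion).** *Fix $B\ge1$ and $L,\delta>0$. For a sufficiently large fixed $\tau$, Algorithm 5.1 detects the class of $B$-light product laws that have an admissible block with*
$$\bar\rho_L(M^{IJ})\le r_L(\Delta^{IJ})-\delta p .$$

The search covers $e^{O(n)}$ candidates, and we show that each one errs with probability at most $e^{-cnp}$ outside a common exceptional event. Theorems 3.1 and 4.1 then follow from two bounds on the floor.

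**Lemma 5.3 (Rank floors).** *Suppose $w\in[0,B]^{n\times p}$ and $w\ge\varepsilon$ on $S$.*

*(a) For $L>1$, $\delta>0$ and an absolute constant $C$,*
$$r_L(w)\ge\operatorname{cover}_\delta(S)-p\,\frac{C+5B^2+|\log(\varepsilon\delta)|}{2\log L}.$$

*(b) For $L>0$, the number $r=r_L(w)$ satisfies*
$$r(n+p-r)\ge|S|-\frac p4-\frac{np}{2L\sqrt\varepsilon}.$$

Well below the threshold, the search is unnecessary. The apparent rank of the folds is itself negative, which cannot happen under the null except by small fluctuations.

**Theorem 5.4 (A polynomial-time test).** *There is an absolute constant $C_0$ such that the following holds. Fix $B\ge1$ and $\delta>0$. Consider the $B$-light product laws with $\Delta\ge0$ for which some matrix $A$ satisfies*
$$\sum_{ij}\Delta_{ij}\ge C_0\Big(n\operatorname{rank}(A)\max_{ij}\Delta_{ij}+\|M-A\|_F^2\Big)+\delta np .$$
*This class is detected by running steps 1–3 with a sufficiently large fixed $\tau$, and rejecting if $T_L(X,\tilde X)<-L^2\delta p/2$ for some $L$ in a fixed finite set.*

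This test requires the eigenvalues of one $p\times p$ matrix. Suppose the deficits equal $\varepsilon$ on a fraction $f$ of the entries and vanish elsewhere. Then the test succeeds at rank $\kappa p$ for every $\kappa<f/C_0$, however small the fixed $\varepsilon$ is.

## 6 Case Study: Median Poisson Factor Models

Lederman and Schein recommend the distribution $\mathrm{MedPois}^{(D)}_\mu$ of the median of $D$ independent $\mathrm{Pois}(\mu)$ variables, with $D$ odd. In a factor model the rate matrix $\mu$ has low rank. The mean matrix generally does not, because it depends nonlinearly on the rates and also on the orders $D_{ij}$. Theorem 4.1 absorbs this discrepancy.

**Corollary 6.1 (Detecting median Poisson structure).** *Fix $\delta>0$ and $D_{\max}$. There is $\mu_0$ such that, for each fixed $\mu_1\ge\mu_0$, the following class is detectable. The entries are independent with $Y_{ij}\sim\mathrm{MedPois}^{(D_{ij})}_{\mu_{ij}}$, the orders are odd and at most $D_{\max}$, the rates lie in $[\mu_0,\mu_1]$, and $K=\operatorname{rank}\mu$ satisfies*
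$$\#\{(i,j):D_{ij}\ge3\}\ge K(n+p-K)+\delta np .$$

The orders may be arranged in any way, and the test does not use the form of the likelihood. For large matrices in this range, no Poisson or negative binomial model can reproduce the law of the data, however many factors or layers it has. We do not claim that the threshold is sharp within this parametric family.

## 7 Discussion

The closest work on count matrices is that of Landa, Zhang and Kluger (2022). They rescale the data so that the noise follows the Marchenko–Pastur law, and use this to estimate the rank. Their theory assumes a quadratic relation between mean and variance. Landa et al. (2026) allow general variance profiles when the rank is much smaller than the dimensions. Gavish and Donoho (2014) estimate a common noise level in the presence of a low-rank signal. Here each entry has its own unknown law, the rank is proportional to the dimension, and the null mean is unrestricted.

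Several ingredients have precedents. Asymmetric spectra are used to remove noise bias by Chen, Cheng and Fan (2021) and by Bordenave, Coste and Nadakuditi (2023). Bao et al. (2026) use random splitting to estimate spikes of fixed rank under unknown heteroskedasticity. The apparent rank is a matrix analogue of the Fourier statistics used to estimate null distributions (Jin and Cai, 2007; Kotekal and Gao, 2024).

On the technical side, Zhu (2020) relates limiting spectra to cut-norm limits of variance profiles, and our comparison uses the Lindeberg method as in Chatterjee (2006). The concentration argument adapts Guionnet and Zeitouni (2000). Lemma 5.3(a) is a quantitative form of the fact that generic rank equals covering number (Edmonds, 1967). Its proof combines the identity of Godsil and Gutman (1981) with an argument of Barvinok (1999). Cook (2018) gives related singular value bounds.

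Our results are asymptotic. The constants in the proofs are too large to calibrate a test on data, and we have not studied finite-sample performance. We also do not know whether the threshold $\kappa=f$ can be reached in polynomial time.

## Appendix A. Proofs for Sections 3, 4 and 6

We repeatedly use the following bound (Vershynin, 2018, Theorem 4.4.5). If an $a\times b$ matrix $E$ has independent centered entries of sub-Gaussian norm at most $\sigma$, then
$$P\big(\|E\|>C\sigma(\sqrt a+\sqrt b+x)\big)\le2e^{-x^2}. \tag{4}$$

*Proof of Theorem 3.1.* Lightness gives $\Delta_{ij}\le M_{ij}\le B$, so $\Delta^{IJ}\in[0,B]^{n\times p}$. By Lemma 5.3(a), there is $L=L(B,\varepsilon,\delta)$ with $r_L(\Delta^{IJ})\ge\operatorname{cover}_\delta(S)-\delta p/2$. Since $\bar\rho_L(M^{IJ})\le\operatorname{rank}M^{IJ}$, Theorem 5.2 applies with $\delta/2$. ∎

*Proof of Theorem 4.1.* Take $L=2/(\delta\sqrt\varepsilon)$ and $r=r_L(\Delta^{IJ})$. For $n\ge1/\delta$, Lemma 5.3(b) gives
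$$r(n+p-r)\ge K(n+p-K)+\delta np/2 .$$
The map $x\mapsto x(n+p-x)$ is increasing on $[0,p]$ with slope at most $2n$. Hence $r\ge K+\delta p/4$. By (3), $\bar\rho_L(M^{IJ})\le K+\delta p/8$. Theorem 5.2 applies with $\delta/8$. ∎

Both lower bounds use one observation. Condition a $\mathrm{Pois}(\lambda)$ variable on its *side*, meaning whether or not it exceeds $\lambda$. By the central limit theorem and uniform integrability, as $\lambda\to\infty$ the two conditional means are $\lambda\pm(1+o(1))\sqrt{2\lambda/\pi}$. Both conditional variances are $(1-2/\pi+o(1))\lambda$.

So there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, both conditional laws have deficit at least $\lambda/2$ and mean within $\sqrt\lambda$ of $\lambda$. We may also assume that each side has probability at least $1/3$. For $\lambda$ in a bounded range, these laws and the Poisson law itself are then $B$-light for a common $B$.

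*Proof of Proposition 3.2.* Take $\lambda=\max(\lambda_0,2\varepsilon)$. Condition an i.i.d. $\mathrm{Pois}(\lambda)$ matrix on the sides of its entries in $S$. Each conditional law is a product law with the required deficits. The matrix $M-\lambda\mathbf 1\mathbf 1^\top$ is supported on $S$. It is therefore a sum of $\operatorname{cover}_0(S)$ matrices that are each supported on one line, and each of these has rank at most one. ∎

*Proof of Proposition 4.2.* Let $O$ be $\sqrt{K/2}$ times the orthogonal $K\times K$ discrete cosine matrix. Its entries lie in $[-1,1]$, and all its singular values equal $\sqrt{K/2}$. For a large constant $\Lambda$, take independent Poisson entries with rates $2\Lambda+\Lambda O_{ij}$ in the upper left $K\times K$ corner and $2\Lambda$ elsewhere.

Condition on the sides of all entries in the first $K$ rows or the first $K$ columns. These $K(n+p-K)$ entries then have deficit at least $\varepsilon:=\Lambda/2$, and the others have deficit zero. The conditional mean is
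$$M=2\Lambda\mathbf 1\mathbf 1^\top+\begin{pmatrix}Q&E_2\\E_3&0\end{pmatrix},\qquad Q=\Lambda O+E_1 .$$
As functions of the sides, the $E_k$ have independent centered entries bounded by $\sqrt{3\Lambda}$. By (4), for large $\Lambda$ and with probability tending to one,
$$\|Q^{-1}\|\le\frac2{\Lambda\sqrt K},\qquad\|E_2\|\le C\sqrt{\Lambda p},\qquad\|E_3\|\le C\sqrt{\Lambda n}.$$

Replacing the zero block by $E_3Q^{-1}E_2$ makes the block matrix have rank $K$. The squared Frobenius cost is at most $K\|E_3Q^{-1}E_2\|^2\le Cnp$, with $C$ absolute. This is below $\gamma\varepsilon np$ when $\Lambda$ is large. Thus a Poisson product law is a mixture that puts weight $1-o(1)$ on the stated class, so the class is hidden. ∎

*Proof of Corollary 6.1.* For $\mu\ge1$, write $\mathrm{Pois}(\mu)$ as a sum of $\lceil\mu\rceil$ i.i.d. variables. The Wasserstein form of the Berry–Esseen theorem (Chen, Goldstein and Shao, 2011) couples it with $\mathcal N(\mu,\mu)$ so that the expected absolute difference is at most an absolute constant $C$. Coupling each of the $D$ draws in this way gives $|M_{ij}-\mu_{ij}|\le CD_{\max}$.

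As $\mu\to\infty$, the variance-to-mean ratio of $\mathrm{MedPois}^{(D)}_\mu$ tends to the variance of the median of $D$ standard normals (Lederman and Schein, 2025, Proposition 3.1). For $D\ge3$, this limit is below one by the Gaussian Poincaré inequality, because the median is 1-Lipschitz and not affine.

For large $\mu_0$, entries with $D_{ij}\ge3$ therefore have deficit at least $\varepsilon:=c\mu_0$, where $c=c(D_{\max})>0$. The other entries have deficit zero. Enlarge $\mu_0$ until $(CD_{\max})^2\le\delta^3\varepsilon/32$. Each entry is stochastically below $\mathrm{Pois}(D_{\max}\mu_1)$, so the laws are $B$-light for a fixed $B$. Apply Theorem 4.1 with $A=\mu$. ∎

## Appendix B. Proofs for Section 5

Unless stated otherwise, $C$ and $c$ may depend on $B$ and $L$, but not on $\tau$, $\sigma$, $n$ or $p$. All $o(\cdot)$ terms are uniform over the laws considered.

### B.1 Proof of Lemma 5.1

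For a pair with mean $M$, put
$$H=\frac L{\sqrt n}\begin{pmatrix}0&\tilde X\\X^\top&0\end{pmatrix}=H_0+N,$$
where $H_0$ is the real symmetric matrix obtained by setting $X=\tilde X=M$. Since $H^2$ has diagonal blocks proportional to $\tilde XX^\top$ and $X^\top\tilde X$,
$$T_L=\tfrac12\,\mathbb E_U\operatorname{tr}\big(\mathrm{Id}-e^{\mathrm iUH}\big). \tag{5}$$
The symmetry of $H_0$ gives $\|e^{\mathrm iuH}\|\le e^{|u|\|N\|}$ for real $u$, whatever the size of $M$.

Fix $|u|\le4$ and let $\phi(H)=\operatorname{tr}e^{\mathrm iuH}$. Duhamel's formula gives $D\phi[A]=\mathrm iu\operatorname{tr}(Ae^{\mathrm iuH})$ and
$$D^2\phi[A,A']=-u^2\int_0^1\operatorname{tr}(APA'Q)\,d\alpha,\qquad P=e^{\mathrm i\alpha uH},\quad Q=e^{\mathrm i(1-\alpha)uH}. \tag{6}$$
Differentiating once more and applying Hölder's inequality for traces yields
$$|D\phi[A]|\le Ce^{4\|N\|}\|A\|_1,\qquad|D^k\phi[A,\dots,A]|\le Ce^{4\|N\|}\|A\|_F^k\quad(k=2,3). \tag{7}$$
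Integrating (4), and using $\sigma\le n$, shows that $\mathbb Ee^{4\|N\|}\le e^{C\sigma}$ for every pair whose sub-Gaussian norms are $O(\sigma)$.

*Step 1: passing to Gaussian pairs.* Replace the vectors $(X_{ij},\tilde X_{ij})$ one at a time by independent Gaussian vectors with the same mean and covariance matrix. At each step, expand $\phi$ around the matrix in which the current vector equals its mean. That matrix is independent of the vector, so the terms of order at most two have the same expectation before and after replacement. By (7), the expected remainders are at most $e^{C\sigma}n^{-3/2}$. The $np$ replacements cost at most $e^{C\sigma}pn^{-1/2}$ in total.

*Step 2: comparing Gaussian pairs.* Take the two noise matrices $N,N'$ independent, and let $H_\theta=H_0+\sqrt\theta N+\sqrt{1-\theta}N'$. By Gaussian integration by parts, $\frac d{d\theta}\mathbb E\phi(H_\theta)$ is half the expected Hessian contracted with the difference of the covariances.

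Write $j'=n+j$. The variables $\tilde X_{ij}$ and $X_{ij}$ move $H$ in the directions $e_ie_{j'}^\top$ and $e_{j'}e_i^\top$, scaled by $L/\sqrt n$. By (6), the pure second derivatives involve $P_{j'i}Q_{j'i}$ and $P_{ij'}Q_{ij'}$. An $n\times p$ block of $P$ has Frobenius norm at most $\sqrt p\,\|P\|$, and likewise for $Q$. By Cauchy–Schwarz, these terms contribute at most $C\sigma^2(p/n)\|P\|\|Q\|$.

The mixed derivatives contribute at most
$$\frac Cn\Big|\sum_{ij}(\Gamma-\Gamma')_{ij}Q_{ii}P_{j'j'}\Big|\le Cp\,\|\Gamma-\Gamma'\|_\square\|P\|\|Q\| .$$
For this inequality, split each diagonal into the positive and negative parts of its real and imaginary parts. A bilinear form on a product of cubes has its extreme values at vertices, which gives the cut norm.

Finally, $\mathbb E\|P\|\|Q\|\le e^{C\sigma}$. Integrate over $\alpha$, $\theta$ and $U$. ∎

### B.2 Auxiliary lemmas

In this subsection $Y$ has a product law whose entries are each Poisson or $B$-light. Let $M^\tau$ and $\Delta^\tau$ be the mean and deficit of $Y^\tau$.

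**Lemma B.1 (Truncation).** *The following hold for every sufficiently large fixed $\tau$.*

*(a) The folds of $Y^\tau$ form a $C\sqrt\tau$-pair with mean $M^\tau$ and cross-covariance $-\Delta^\tau$.*

*(b) If the law is $B$-light, the data pass the screen with probability $1-o(1)$. All entries of $M^\tau-M$ and $\Delta^\tau-\Delta$ are at most $e^{-c\tau}$ in absolute value.*

*(c) If each entry is Poisson or has $\Delta_{ij}\le0$, then either the data pass the screen with probability $o(1)$, or*
$$\sum_{ij}\mathbb E(Y^\tau_{ij})^2\le4B^2np\qquad\text{and}\qquad\sum_{ij}(\Delta^\tau_{ij})_+\le e^{-c\tau}np. \tag{8}$$

*Proof.* We drop the indices when discussing one entry.

(a) For a light entry, $\mathbb Ee^{(Y^\tau)^2/(B\tau)}\le\mathbb Ee^{Y/B}\le2$. For a Poisson entry with rate $\mu\le\tau$, we have $|Y^\tau-\mu|\le\min(|Y-\mu|,\tau)$. Bernstein's inequality gives $P(|Y-\mu|>x)\le2e^{-x^2/(4\tau)}$ for $x\le\tau$. If $\mu>\tau$, then $\tau-Y^\tau$ is stochastically smaller than it is at $\mu=\tau$. In every case the centered variable has sub-Gaussian norm at most $C\sqrt\tau$. The same holds for $\xi$, which is conditionally a sum of at most $\tau$ signs.

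(b) Expanding $\Delta=M+M^2-\mathbb EY^2$ gives
$$|M^\tau-M|+|\Delta^\tau-\Delta|\le(3+2M)\,\mathbb E[Y^2;Y>\tau]. \tag{9}$$
The right side is at most $e^{-c\tau}$ for light entries, and also for Poisson entries with rate at most $\tau/2$. Light entries satisfy $\mathbb EY^2\le2B^2$ and $P(Y\ge\tau/4)\le2e^{-\tau/(4B)}$. Hoeffding's inequality now gives the claim about the screen.

(c) By Hoeffding's inequality, the screen is passed with probability $o(1)$ unless the first bound in (8) holds and the average of $P(Y_{ij}\ge\tau/4)$ is at most $4e^{-\tau/(4B)}$. Suppose both hold. A Poisson entry with rate above $\tau/2$ is at least $\tau/4$ with probability at least $1/2$. Such entries therefore form a fraction at most $8e^{-\tau/(4B)}$, and they have $\Delta^\tau\le\tau$. All other entries have $\Delta^\tau\le e^{-c\tau}$ by (9). Decreasing $c$ gives (8). ∎

**Lemma B.2 (Uniform concentration).** *Fix $\tau$ as in Lemma B.1, and fix $\zeta>0$. With probability $1-o(1)$, all blocks and all $v\in\mathcal W\cup\{0\}$ satisfy $|Z(I,J,v)-\mathbb EZ(I,J,v)|\le\zeta p$.*

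*Proof.* In this proof constants may depend on $\tau$ and $\zeta$. Let
$$\mathcal C=\{(X,\tilde X):\|X-M^\tau\|\le C\sqrt n,\ \|\tilde X-M^\tau\|\le C\sqrt n\}.$$
This set is convex and does not depend on the candidate $(I,J,v)$. By (4), its constant can be chosen so that $P(\mathcal C^c)\le4e^{-n}$.

Fix a candidate and regard $Z$ as a function of $(X,\tilde X)$. Restricting to a block does not increase operator or Frobenius norms. Any change in $H$ has rank at most $2p$, so its trace norm is at most $\sqrt{2p}$ times its Frobenius norm. Averaging (7) over $W$ therefore shows that, on $\mathcal C$, the function $Z$ is $C\sqrt{p/n}$-Lipschitz in Frobenius norm and has Hessian norm at most $C_1/n$. Put
$$q=\frac{C_1}n\big(\|X-M^\tau\|_F^2+\|\tilde X-M^\tau\|_F^2\big).$$

Both $q$ and $Z+q$ are convex on $\mathcal C$. Both are $\ell$-Lipschitz there with $\ell=C\sqrt{p/n}$, because the Frobenius norms in $q$ are at most $C\sqrt{np}$. A function $g$ with these two properties extends to the whole space, keeping both, by $x\mapsto\inf_{y\in\mathcal C}\{g(y)+\ell\|x-y\|_F\}$. Let $F$ be the extension of $Z+q$ minus the extension of $q$, so that $F=Z$ on $\mathcal C$.

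Talagrand's (1995) inequality applies to a convex $\ell$-Lipschitz function of independent vectors whose supports have diameter at most $d$. It bounds the probability of a deviation larger than $x$ from the median by $4e^{-x^2/(4d^2\ell^2)}$. Our vectors $(X_{ij},\tilde X_{ij})$ lie in $[0,2\tau]^2$. Apply the inequality to both extensions, whose means and medians differ by $O(1)$. This gives
$$P(|F-\mathbb EF|>\zeta p/2)\le Ce^{-cnp}.$$

On the support of the data, $\|X-M^\tau\|$ and $\|\tilde X-M^\tau\|$ are at most $2\tau\sqrt{np}$. By (5), it follows that $|Z|+|F|\le Cne^{C\sqrt p}$ there. Hence $|\mathbb EF-\mathbb EZ|\le Cne^{C\sqrt p-n}=o(1)$. There are at most $e^{Cn}$ candidates, so the total failure probability is at most $4e^{-n}+Ce^{Cn-cnp}\to0$. ∎

### B.3 Proof of Theorem 5.2

Every pair below is a $C\sqrt\tau$-pair, and we compare pairs whose cross-covariances differ by at most $2e^{-c\tau}$ in cut norm. By Lemma 5.1, each comparison costs at most
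$$2e^{C\sqrt\tau-c\tau}p+o(p).$$
Fix $\tau$ so large that this is eventually below $\delta p/8$. Apply Lemma B.2 with $\zeta=\delta/8$.

*Null laws.* It suffices to treat the product laws that generate $\mathcal P_0$, since a uniform bound passes to mixtures. By Lemma B.1(c), we may assume (8). Given a block and $w$, let $G$ have independent Gaussian entries with mean $(M^\tau)^{IJ}$ and variances $((-\Delta^\tau)_+)^{IJ}+w$. Since $(-\Delta^\tau_{ij})_+\le\operatorname{Var}Y^\tau_{ij}$, we have $\mathbb E\|G\|_F^2\le5B^2np$.

The pair defining $Z(I,J,\tilde w)$ has the same mean as $(G,G)$, and its cross-covariance is $\tilde w-(\Delta^\tau)^{IJ}$. By (8), this is within $e^{-\tau}+e^{-c\tau}$ in cut norm of the cross-covariance of $(G,G)$. Using (2),
$$\mathbb EZ(I,J,\tilde w)\ge\mathbb ET_L(G,G)-\delta p/8\ge r_L(w)-\delta p/8 .$$
On the event of Lemma B.2, no candidate causes a rejection.

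*Alternative laws.* The data pass the screen with probability $1-o(1)$. Take the given admissible block and $w=\Delta^{IJ}$. By Lemma B.1(b), the cross-covariance $\tilde w-(\Delta^\tau)^{IJ}$ has cut norm at most $e^{-\tau}+e^{-c\tau}$. Comparison with the deterministic pair having the same mean gives
$$\mathbb EZ(I,J,\tilde w)\le\bar\rho_L\big((M^\tau)^{IJ}\big)+\delta p/8 .$$

The function $\min(1,x^2)$ is 2-Lipschitz. The Hoffman–Wielandt inequality for singular values therefore gives
$$|\bar\rho_L(A)-\bar\rho_L(A')|\le2L\sqrt{p/n}\,\|A-A'\|_F. \tag{10}$$
So replacing $M^\tau$ by $M$ costs at most $2Le^{-c\tau}p$, which is at most $\delta p/8$ for large $\tau$. On the event of Lemma B.2 we obtain $Z(I,J,\tilde w)\le r_L(w)-5\delta p/8$, and the test rejects. ∎

### B.4 Proof of Lemma 5.3

Let $G$ be any matrix allowed in the definition of $r_L(w)$. Constants in this subsection are absolute.

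*Part (a).* Put $R=\operatorname{cover}_\delta(S)$. We may assume $R\ge1$. For a nonnegative matrix $a$, let $m_R(a)$ be the sum of $\prod a_{ij}$ over all sets of $R$ cells with no two in the same line.

*Step 1: a fractional matching.* Consider the network from a source, through the rows and then the columns, to a sink. Give capacity $1$ to each source or sink edge, and capacity $1/(\delta n)$ to each cell of $S$. A cut has capacity
$$|I|+|J|+|S\cap(I^c\times J^c)|/(\delta n)$$
for some $I,J$. If $|I|+|J|<R$, the last term exceeds $p\ge R$. So every cut has capacity at least $R$.

By max-flow min-cut, there is a nonnegative matrix $\pi$ supported on $S$ with total mass exactly $R$. Its row sums $a_i$ and column sums $b_j$ are at most $1$, and its entries are at most $1/(\delta n)$. In particular, $w\ge\varepsilon\delta n\,\pi$.

*Step 2: many matchings.* Append to $\pi$ a set of $p-R$ rows with entries $(1-b_j)/(p-R)$ and a set of $n-R$ columns with entries $(1-a_i)/(n-R)$. Put zeros where the new rows and columns meet. The result is doubly stochastic of order $n+p-R$.

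Write $\omega_k=k!/k^k$, with $\omega_0=1$. The van der Waerden inequality (Egorychev, 1981; Falikman, 1981) says that the permanent of this matrix is at least $\omega_{n+p-R}$. Every nonzero term of the permanent uses exactly $R$ cells of $\pi$, so the permanent is at most $m_R(\pi)\,\omega_{p-R}\,\omega_{n-R}$. Since $\omega_k\le1$ and $\omega_{k+1}/\omega_k\ge1/e$, we get $m_R(\pi)\ge e^{-p}$. Thus
$$m_R(w)\ge(\varepsilon\delta n)^Re^{-p}.$$

*Step 3: a large determinant.* By the Cauchy–Binet formula,
$$\mathcal D:=\det\Big(\mathrm{Id}+\frac{L^2}nG^\top G\Big)=\sum_{|I|=|J|}\Big(\frac{L^2}n\Big)^{|I|}\det(G_{I\times J})^2 .$$
Expand each minor as a multilinear polynomial in the centered entries of $G$. Distinct monomials are orthogonal. Keeping only those of top degree gives $\mathbb E\det(G_{I\times J})^2\ge\operatorname{per}(w_{I\times J})$. Hence
$$\mathbb E\mathcal D\ge(L^2/n)^Rm_R(w)\ge(L^2\varepsilon\delta)^Re^{-p}.$$

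Next, every nonzero nonnegative polynomial $Q$ of degree at most two in a standard Gaussian vector satisfies $\mathbb E\log Q\ge\log\mathbb EQ-C$. To see this, write $Q=\sum_k\ell_k^2$ with $\ell_k$ affine and nonzero. By concavity,
$$\log Q\ge\log\mathbb EQ+\sum_k\frac{\mathbb E\ell_k^2}{\mathbb EQ}\log\frac{\ell_k^2}{\mathbb E\ell_k^2}.$$
A Gaussian variable with second moment one lies in $[-x,x]$ with probability at most $Cx$. So each logarithm in the sum has expectation at least $-C$.

The conditional expectation of $\mathcal D$ given the first $j$ columns is such a polynomial in the noise of column $j$. Applying the inequality once per column gives
$$\mathbb E\log\mathcal D\ge2R\log L-p\big(C+|\log(\varepsilon\delta)|\big). \tag{11}$$

*Step 4: from determinant to rank.* For $z\ge0$,
$$\log(1+L^2z)=\log(1+z)+\int_1^L\frac{2t^2z}{1+t^2z}\,\frac{dt}t\le z+2\log L\cdot\frac{L^2z}{1+L^2z}.$$
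Summing over $z=s_k(G)^2/n$ gives $\mathbb E\log\mathcal D\le5B^2p+2\log L\cdot\mathbb E\underline\rho_L(G)$. Together with (11), this proves (a).

*Part (b).* Write $G=G_0+\sqrt\varepsilon\,\Xi$, where $\Xi$ is independent of $G_0$, has independent standard normal entries on $S$, and vanishes elsewhere. Put
$$\eta=\sqrt n/L,\qquad Q=(\eta^2\,\mathrm{Id}+G^\top G)^{-1},\qquad\Phi=GQ,$$
and let $x_i=1-(GQG^\top)_{ii}$ and $y_j=\eta^2Q_{jj}$. These numbers lie in $[0,1]$. With $\rho=\underline\rho_L(G)$, they satisfy $\sum_ix_i=n-\rho$ and $\sum_jy_j=p-\rho$. Therefore
$$\sum_Sx_iy_j\ge(n-\rho)(p-\rho)-(np-|S|)=|S|-\rho(n+p-\rho).$$

Direct calculation gives $\|\Phi\|_F^2\le p/(4\eta^2)$ and $\partial\Phi_{ij}/\partial G_{ij}=x_iy_j/\eta^2-\Phi_{ij}^2$. Gaussian integration by parts and Cauchy–Schwarz then yield
$$\mathbb E\sum_Sx_iy_j=\eta^2\,\mathbb E\sum_S\Phi_{ij}^2+\frac{\eta^2}{\sqrt\varepsilon}\,\mathbb E\sum_S\Xi_{ij}\Phi_{ij}\le\frac p4+\frac{np}{2L\sqrt\varepsilon}.$$
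Combine the last two displays and apply Jensen's inequality to the concave function $\rho\mapsto\rho(n+p-\rho)$. Taking the infimum over $G$ proves (b). ∎

### B.5 Proof of Theorem 5.4

We first prove a deterministic bound. If $L\|W\|\le\sqrt n$, then for every real matrix $A$ and an absolute constant $C_2$,
$$T_L(A+W,A-W)\le-L^2\|W\|_F^2/n+C_2\,\bar\rho_L(A). \tag{12}$$
When $A=0$, the relevant eigenvalues are those of $-W^\top W$, and (12) follows from (1).

In general, split $A=A_1+A_2$, where $A_1$ keeps the $k$ singular values above $\sqrt n/L$. In the notation of (5), write $H=H_1+H_2+N$ accordingly. Then $H_1$ is symmetric of rank $2k$, and $\|H_2\|\le1$ with $\|H_2\|_F^2=2(\bar\rho_L(A)-k)$. The matrix $N$ is antisymmetric with $\|N\|\le1$.

For $|u|\le4$, expand $e^{\mathrm iuH}$ in its Dyson series around $H_1$. The term of order $j$ is an integral over a simplex of volume $1/j!$. Its integrand has $j$ factors $\mathrm iu(H_2+N)$, each of norm at most $8$. It also has $j+1$ unitary factors, each within $4k$ of the identity in trace norm. Replacing these by the identity one at a time gives
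$$|\phi(H)-\phi(H_2+N)|\le4k\sum_{j\ge0}(j+1)8^j/j! .$$

Next, $\operatorname{tr}(H_2N^j)=0$ for every $j\ge0$. Indeed, odd powers of $N$ are antisymmetric and even powers are block diagonal, while $H_2$ is symmetric with zero diagonal blocks. So the derivative of $\phi$ at $N$ in the direction $H_2$ vanishes. By (7), $|\phi(H_2+N)-\phi(N)|\le C\|H_2\|_F^2$ with $C$ absolute. These two bounds and (5) prove (12).

Now take a law in the stated class and put $d=\max_{ij}\Delta_{ij}$, so that $d\in[\delta,B]$. Let $W$ have independent entries $\pm\sqrt{\Delta_{ij}}$ with fair signs. By (4), $\|W\|\le C_3\sqrt{nd}$ with probability at least $1-2e^{-n}$, for an absolute $C_3\ge1$. Let $L$ be the power of two with $1/2<LC_3\sqrt d\le1$. As $d$ ranges over $[\delta,B]$, this gives a finite set of resolutions, which is the set used by the test.

The pair $(M^\tau+W,M^\tau-W)$ has cross-covariance $-\Delta$. By (5), its apparent rank is always at most $Cne^{C\sqrt p}$ in absolute value. The event where the norm bound fails thus contributes $o(1)$ to its expectation. Lemmas 5.1 and B.1, together with (3), (10) and (12), give
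$$\mathbb ET_L(X,\tilde X)\le-\frac{L^2}n\sum_{ij}\Delta_{ij}+C_2\Big(\operatorname{rank}A+\frac{L^2}n\|M-A\|_F^2\Big)+e^{C\sqrt\tau-c\tau}p+o(p).$$
With $C_0=4C_2C_3^2$, the first two terms sum to at most $-L^2\delta p$.

Under a null product law satisfying (8), the argument of Section B.3 with no added noise gives $\mathbb ET_L(X,\tilde X)\ge-e^{C\sqrt\tau-c\tau}p-o(p)$ for every $L$ in the set. Choose $\tau$ so that $e^{C\sqrt\tau-c\tau}\le L^2\delta/8$ for each of these finitely many $L$. Lemma B.2 with $\zeta=L^2\delta/8$, and the statements about the screen in Lemma B.1, show that both error probabilities tend to zero. ∎
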